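# The Matrix–Vector Complexity of Classifying a Random Gaussian Mixture in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many products with the sample matrix are needed to classify $m$ samples from an equal mixture of $k$ unit spherical Gaussians in $\mathbb R^n$ whose means are random and about $\Delta$ apart. We assume that $n\ge(k\Delta)^C$, that $m$ and $\Delta$ exceed the information-theoretic limits by a constant factor, and that $m$ is not within a constant factor of $m_*=nk^2/\Delta^4$. Below $m_*$ the answer is
$$\min\Big\{\frac{nk}{\Delta^4},\ \frac n{\Delta^2}+\frac{n^2k}{m\Delta^4}\Big\}.$$
In this range no adaptive algorithm, however long it computes, improves on the better of row sampling and random projection by more than a factor $O(\log k)$. Above $m_*$ the answer is $1+k/\Delta^2$. The lower bounds are unconditional.

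## 1 Introduction

In the problem of learning a mixture of Gaussians, we receive $m$ points in $\mathbb R^n$, each drawn from one of $k$ unknown Gaussians, and must decide which points belong together. The spectral algorithm of Vempala and Wang [24] writes the points as the rows of a matrix $A$, projects them onto the top singular vectors, and classifies them by distances. It succeeds when the means are about $k^{1/4}$ standard deviations apart. Their paper observes that a random projection cannot take the place of the spectral one, since it shrinks the separation along with the radii. It also asks whether faster randomized methods [9, 12] can be used in place of the singular value decomposition.

We ask how far any such method can go. We charge an algorithm for the *products* $Av$ and $A^Tu$ that it requests. Reading a row or a column is one product, and sketching and Krylov methods are built from products. The vectors may be chosen adaptively, the answers are exact, and all other computation is free.

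We use the standard random model [3, 15]. The means $\mu_1,\dots,\mu_k$ are independent $N(0,\frac{\Delta^2}{n}I)$ vectors, so their separations are close to $\sqrt2\,\Delta$. The labels $z_1,\dots,z_m$ are independent and uniform in $[k]$, and row $i$ of $A$ is drawn from $N(\mu_{z_i},I)$. Let $q^*$ be the least number of products with which some algorithm, with probability at least $0.9$, labels $90\%$ of the rows correctly up to a renaming of the labels.

### 1.1 Previous work

Dasgupta [7] introduced random projection for this problem. Much of the work after [24] concerns the separation. Order $\sqrt{\log k}$ is what polynomially many samples require [20], and nearly this is achieved in polynomial time [16]. At separation about $\sqrt k$ there is an algorithm running in almost linear time [8].

In high dimension there are two sample thresholds. With unlimited computation, classification is possible once $\Delta^2\gtrsim\log k$ and $m\gtrsim nk\log k/\Delta^4$, and these conditions are optimal [11]. The top singular vectors become informative only at
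$$m_*=nk^2/\Delta^4$$
(see [1, 3]). The range in between is conjectured to be computationally hard [15], and there are lower bounds for low-degree polynomials [5, 11].

Lower bounds on products are known for computing eigenvectors, eigenvalues and low-rank approximations [4, 22, 25]. They do not apply to classification, which need not compute any of these. For low-rank estimation, message passing is optimal among first-order methods that make a *constant* number of products with Lipschitz updates [6, 17]. Communication complexity gives bounds for planted cliques and sparse PCA when the queries have bounded integer entries [19]. We know of no published result that determines the number of products needed for classification.

### 1.2 Our results

Let $C$ be a sufficiently large absolute constant. We assume throughout that $k\ge2$ and
$$\Delta^2\ge C\ln k,\qquad m\ge \frac{Cnk\ln k}{\Delta^4},\qquad n\ge(k\Delta)^C. \tag{1}$$
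The first two conditions are the information-theoretic ones. The third says that the dimension is large compared to the other parameters. Define
$$q_0=\min\Big\{\frac{nk}{\Delta^4},\ \frac n{\Delta^2}+\frac{n^2k}{m\Delta^4}\Big\}.$$

**Theorem 1.** *Assume (1).*

1. *If $m\le m_*/C$, then $\ \frac1C\,q_0\ln\frac{m_*}{m}\ \le\ q^*\ \le\ C\,q_0\ln k$.*
2. *If $m\ge Cm_*$, then $\ \frac1C\,\frac{k\ln k}{\Delta^2}\ \le\ q^*\ \le\ C\big(1+\frac k{\Delta^2}\big)\ln k\,\ln n$.*

The bounds in part 1 agree up to a constant when $m\le k^{-\epsilon}m_*$ for a fixed $\epsilon>0$. With fewer products than the lower bound in part 1, an algorithm does essentially no better than guessing (Theorem 2). Being average-case bounds, the lower bounds also hold for worst-case mixtures.

At the separation $\Delta\approx k^{1/4}$ of [24], and ignoring logarithms, the theorem reads as follows.

| Samples | Products | Optimal method |
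|---|---|---|
| $n\lesssim m\lesssim n\sqrt k$ | $n^2/m$ | random projection |
| $n\sqrt k\lesssim m\ll nk$ | $n/\sqrt k$ | random projection |
| $m\gg nk$ | $\sqrt k$ | partial spectral projection |

So the advantage of the spectral method over random projection is a factor $n/k$, and all of it appears at $m_*$. In the middle range additional samples do not help. In the last range it is unnecessary to compute all $k$ singular vectors.

The main result is the lower bound in part 1. A natural approach would be to show that the means stay nearly orthogonal to the queries. This fails in the first row of the table, where the algorithm can afford a subspace in which the means are far apart and still cannot classify. We therefore follow the *labels*. We show that the span of the algorithm's vectors in $\mathbb R^m$ never acquires a large correlation with them.

In section 3 we bound a second moment of the likelihood ratio of the answers, weighted by a term that accounts for the unread part of $A$. In section 4 we show that a large correlation would make this moment too large. Section 5 proves the remaining bounds.

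Several ingredients are borrowed: the conditional Gaussian structure of adaptive products [4, 22], conditioned second moments and the determinant formula [3, 18], the separate treatment of large overlaps [2], truncated exponentials [14], and the averaging argument behind Sidelnikov's inequality [21]. The algorithms adapt known ones [7, 9, 13, 23].

## 2 The Projection Algorithms

We write
$$\theta=\Delta^2/k,\qquad \lambda=m/m_*=m\theta^2/n,\qquad \kappa=m\theta/n.$$
Thus $n\kappa^2=\lambda m$ and $q_0=\min\{m,(1+\kappa)n\}/(\lambda k)$. By *$k$-means* we mean the exact minimizer of the $k$-means objective, which costs no products. Below, $C_2$ and $\theta_0$ are large absolute constants.

**Algorithm 1 (random projection).**

1. Read the first $d=\min\{n,\lceil C_2(\frac n{\Delta^2}+\frac{n^2k}{m\Delta^4})\ln k\rceil\}$ columns.
2. Classify the resulting points of $\mathbb R^d$ by $k$-means.

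Since the model is rotation invariant, this is a projection onto a random subspace.

**Algorithm 2 (row sampling).**

1. Read the first $m_0=\lceil C_2nk\ln k/\Delta^4\rceil$ rows and classify them by $k$-means. Let $y_1,\dots,y_k$ be the centroids.
2. Compute $Ay_1,\dots,Ay_k$. Give each other row $A_i$ the label $j$ that maximizes $A_i\cdot y_j$.

**Algorithm 3 (partial spectral projection).**

1. Let $A_1$ be the first $m_1=\lceil m/20\rceil$ rows. Let $p(x)$ be the polynomial $\Pr[\mathrm{Bin}(t,0.9x^2)\ge t/2]$, where $t=\lceil C_2\ln n\rceil$. Define
$$J=p\Big(\frac{A_1^TA_1-m_1I}{m_1\theta}\Big)\ \text{ if }\theta\le\theta_0,\qquad J=A_1^T\,p\Big(\frac{A_1A_1^T-nI}{m_1\theta}\Big)\ \text{ if }\theta>\theta_0.$$
2. Apply $J$ to $d=\lceil C_2(1+1/\theta)\ln k\rceil$ independent standard Gaussian vectors.
3. Project the other rows onto the span of the results and classify them by $k$-means. Label the rows of $A_1$ arbitrarily.

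The algorithms use $d$, $m_0+k$ and $O(d\ln n)$ products respectively.

## 3 The Expected Overlap

In this section we bound the weight that the answers give to a *pair* of labelings, in terms of their overlap. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. By fixing its random bits, we may assume that the algorithm is deterministic.

Let $T$ be the transcript of some number of products. Let $U\subseteq\mathbb R^m$ and $V\subseteq\mathbb R^n$ be the spans of the left and right query vectors, with orthogonal projections $P$ and $Q$. The transcript reveals
$$\Pi A=A-P^\perp AQ^\perp .$$
We write $\mathrm E_0$ for expectation when $A$ is a standard Gaussian matrix.

**Lemma 1.** *Let $A=S+G$, with $S$ fixed and $G$ standard Gaussian. Given $T$, the block $P^\perp GQ^\perp$ is standard Gaussian on $U^\perp\otimes V^\perp$. The likelihood ratio of $T$ with respect to $S=0$ is*
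$$L_T(S)=\exp\big(\langle\Pi S,\Pi A\rangle-\tfrac12\|\Pi S\|_F^2\big),$$
*and the corresponding KL divergence is $\frac12\mathrm E\|\Pi S\|_F^2$. For any fixed $S,S'$,*
$$\mathrm E_0\big[L_T(S)L_T(S')\,e^{\langle P^\perp SQ^\perp,\,P^\perp S'Q^\perp\rangle}\big]=e^{\langle S,S'\rangle}. \tag{2}$$

*Proof.* We may take each query orthogonal to the earlier queries on its side. It then reveals the projection of $A$ onto $U^\perp\otimes v$ or $u\otimes V^\perp$. This subspace is determined by the past and is orthogonal to everything already revealed. The first three claims follow by induction and the chain rule.

Let $L(S)=e^{\langle S,A\rangle-\|S\|_F^2/2}$. Integrating over the unrevealed block shows that the quantity in brackets in (2) equals $\mathrm E_0[L(S)L(S')\mid T]$. Its mean is $e^{\langle S,S'\rangle}$. □

For the rest of this section and the next, assume $m\le m_*/C$. We make two simplifications.

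First, the average $\bar\mu$ of the means is independent of the vectors $\mu_j-\bar\mu$. An algorithm could draw it and add it to the rows by itself, so we may subtract it. Put $r=k-1$ and identify $\mathbf 1^\perp\subset\mathbb R^k$ with $\mathbb R^r$. The model becomes
$$A=S+G,\qquad S=\sqrt\kappa\,XY^T .$$
Here $Y$ is an $n\times r$ standard Gaussian matrix. Row $i$ of $X$ is $\xi_i/\sqrt m$, where $\xi_i=\sqrt k\,(e_{z_i}-\mathbf 1/k)$. The vectors $\xi_i$ have mean zero, covariance $I_r$, and squared length less than $k$.

Second, after every left query $u$ we make, free of charge, the right query $A^Tu$. A *round* is either a right query or a left query together with this free one. After $t$ rounds we may assume that $\dim U\le t$ and $\dim V=t$, and we have
$$PAQ^\perp=0. \tag{3}$$

Let $L_T(X)=\mathrm E_YL_T(S)$, and define
$$B=(I+\kappa X^TPX)^{-1/2},\qquad \tilde X=P^\perp XB .$$
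For two labelings $X,X'$, the *overlap* is $R=X^TX'$ and the *unread overlap* is $R_T=\tilde X^T\tilde X'$. For an $r\times r$ matrix $H$, put $F(H)=-\frac12\ln\det(I-H^TH)$, with $F(H)=\infty$ if $\|H\|\ge1$. Then $\mathrm E\,e^{g^THg'}=e^{F(H)}$ for independent standard Gaussian vectors $g,g'$.

**Lemma 2.** *Condition on $X$ and on the transcript $T$ of $t$ rounds. Let $v$ run over orthonormal bases of $V$ and $V^\perp$. The vectors $Y^Tv$ are independent, with laws*
$$N\big(\sqrt\kappa\,(I+\kappa X^TX)^{-1}X^TAv,\ (I+\kappa X^TX)^{-1}\big)\ \text{ for }v\in V,\qquad N(0,B^2)\ \text{ for }v\in V^\perp.$$
*Moreover, for any fixed $X,X'$,*
$$\mathrm E_0\big[L_T(X)L_T(X')\,e^{(n-t)F(\kappa R_T)}\big]=e^{nF(\kappa R)}. \tag{4}$$

*Proof.* By (3), the logarithm of $L_T(S)$ is
$$\sum_{v\in V}\Big(\sqrt\kappa\,\langle XY^Tv,Av\rangle-\frac\kappa2\|XY^Tv\|^2\Big)-\sum_{v\in V^\perp}\frac\kappa2\|PXY^Tv\|^2 .$$
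Multiplying $L_T(S)$ by the Gaussian density of $Y$ gives the stated laws. Averaging (2) over independent $Y,Y'$ then gives (4). □

We now fix the parameters. Let $\Lambda=\ln(1/\lambda)$. By (1), we have $1\le\Lambda\le\ln k\le\min\{\lambda k,\Delta^2\}$. Set
$$q=\lfloor c\Lambda q_0\rfloor,\qquad a=C_1(1+\kappa)\,q/m .$$
The absolute constant $C_1\ge1$ is fixed in Lemma 8. Then $c$ is chosen small, and finally $C$ is chosen large. In particular $\lambda\le1/100$. All absolute constants that we use, and all fixed powers of $k$, $\Delta$, $\kappa$, $m/n$ and $n/m$ that occur, are at most $n^{0.001}$.

If $\kappa\le1/4$, then $\lambda q/n\le2c\Lambda/k$ and $\lambda a\le2C_1c\Lambda/k$. If $\kappa>1/4$, then $q_0\le5n/\Delta^2$. In that case $a\le25C_1c\Lambda/k$ and $\kappa a\le25C_1c\lambda\Lambda/\Delta^2$. So for small $c$,
$$n^{0.99}\le q\le\frac{\min\{m,n\}}{100},\qquad a\ge n^{-0.02},\qquad (1+\kappa)a\le\frac1{100}, \tag{5}$$
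$$\lambda\Big(\frac{2q}n+10a\Big)\le\frac{\Lambda}{10k}\ \text{ if }\kappa\le\tfrac14,\qquad 1600\,a\le\frac\Lambda{10k}\ \text{ if }\kappa>\tfrac14. \tag{6}$$

From now on $T$ is the transcript of $t\le q$ rounds. The *query subspace* is $W=U+AV\subseteq\mathbb R^m$, the span of the left queries and the right answers. It is determined by $T$ and has dimension at most $2q$. We denote the projection onto it by $P_W$.

**Definition 1.** *We say that $X$ is* good *for $T$ if*
$$\|X^TX-I\|\le n^{-0.4},\qquad \|P_WX\|^2\le a,\qquad \|AQ\|\le3(\sqrt m+\sqrt n+\sqrt{\kappa n}).$$

If $R$ has singular values $\sigma_j$, let
$$\psi(R)=\sum_j\min\{\sqrt\lambda\,\sigma_j^2,\ \Lambda\sigma_j/k\}.$$
The next two lemmas say that a given overlap is unlikely for independent labelings, and that the transcript cannot make up for this.

**Lemma 3.** *Let $X,X'$ be independent. For all $r\times r$ matrices $H$ and $R_0$,*
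$$\mathrm E\,e^{m\langle H,R\rangle}\le\exp\big(\tfrac m2\,e^{k\|H\|}\|H\|_F^2\big),\qquad \Pr(R=R_0)\le e^{-m\psi(R_0)/5}.$$

*Proof.* The variable $m\langle H,R\rangle$ is the sum of the independent terms $\xi_i^TH\xi_i'$. Each has mean zero, variance $\|H\|_F^2$, and absolute value at most $k\|H\|$. The first bound follows from $e^y\le1+y+\frac{y^2}2e^{|y|}$.

For the second, give $H$ the singular vectors of $R_0$ and the singular values $\eta_j=\frac14\min\{\sqrt\lambda\sigma_j,\Lambda/k\}$. Then $e^{k\|H\|}\le\lambda^{-1/4}$, so $\frac12e^{k\|H\|}\eta_j^2\le\frac18\eta_j\sigma_j$. Markov's inequality bounds the probability by $\exp(-\frac78m\sum_j\eta_j\sigma_j)=\exp(-\frac7{32}m\psi(R_0))$. □

**Lemma 4.** *For any fixed $X,X'$,*
$$\mathrm E_0\big[L_T(X)L_T(X')\,\mathbf 1\{X,X'\text{ good for }T\}\big]\le16\,e^{m\psi(R)/10}.$$

*Proof.* We may assume that $X$ and $X'$ satisfy the first condition of Definition 1, so that all $\sigma_j\le2$. Let $f(x)=-\frac12\ln(1-x^2)$. On $[0,\frac12]$ we have $f(x)\le x^2$ and $f'(x)\le2x$.

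*Case $\kappa\le1/4$.* Here most of the right side of (4) is accounted for by the unread part of $A$. For good $X,X'$ we have $\|X^TPX'\|\le a$ and $\|B-I\|,\|B'-I\|\le a$. Hence $\|R_T-R\|\le5a$, and the $j$th singular value of $R_T$ is at least $(\sigma_j-5a)_+$. By (4), the logarithm of the expectation is at most
$$\sum_j\Big[nf(\kappa\sigma_j)-(n-q)f\big(\kappa(\sigma_j-5a)_+\big)\Big].$$
The $j$th term is at most $n\kappa^2\sigma_j^2=\lambda m\sigma_j^2$. It is also at most
$$q\kappa^2\sigma_j^2+10n\kappa^2a\sigma_j\le\lambda m\sigma_j(2q/n+10a).$$
Now use $\sqrt\lambda\le1/10$ and (6).

*Case $\kappa>1/4$.* Here the right side of (4) may be infinite, and we restrict the overlap of $Y$ and $Y'$ instead. We have $\theta=\lambda/\kappa\le1$, so $n\le4m$ and $\kappa n\le m$. Thus goodness gives $\|AQ\|\le12\sqrt m$.

Fix $T$ and good $X,X'$. Draw $Y$ and $Y'$ independently from their laws in Lemma 2. Since $AV\subseteq W$, the mean of $QY$ has norm at most
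$$\frac2{\sqrt\kappa}\,\|P_WX\|\,\|AQ\|\le24\sqrt{am/\kappa}.$$
The deviation from the mean has expected norm at most $\sqrt q+\sqrt r\le2\sqrt{am/\kappa}$. So with $b=800am/\kappa$, we have $\|QY\|^2\le b$ with probability at least $\frac12$. The same holds for $Y'$.

The matrix $Y^TQ^\perp Y'$ is independent of these two events and is symmetrically distributed. Its expected squared Frobenius norm is at most $r^2n\le b^2/2$. With probability at least $\frac14$, therefore, it has norm at most $b$ and
$$\zeta:=\langle P^\perp SQ^\perp,P^\perp S'Q^\perp\rangle=\kappa\langle X^TP^\perp X',Y^TQ^\perp Y'\rangle\ge0 .$$
Altogether, $e^\zeta\,\mathbf 1\{\|Y^TY'\|\le2b\}\ge1$ with probability at least $\frac1{16}$. In terms of standard Gaussian $Y,Y'$, this says
$$L_T(X)L_T(X')\le16\,\mathrm E_{Y,Y'}\big[L_T(S)L_T(S')\,e^\zeta\,\mathbf 1\{\|Y^TY'\|\le2b\}\big].$$
By (2), the expectation in the lemma is at most
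$$16\,\mathrm E_{Y,Y'}\big[e^{\kappa\langle R,Y^TY'\rangle}\mathbf 1\{\|Y^TY'\|\le2b\}\big].$$

Split the singular value decomposition as $R=R_1+R_2$, where $R_1$ has the terms with $\sqrt\lambda\sigma_j\le\Lambda/k$. On the indicated event, (6) gives
$$\kappa\langle R_2,Y^TY'\rangle\le1600\,am\sum_{j\text{ in }R_2}\sigma_j\le m\psi(R_2)/10 .$$
Also $\|\kappa R_1\|\le\sqrt\lambda\,\Lambda/\Delta^2\le\frac12$. Therefore
$$\mathrm E\,e^{\kappa\langle R_1,Y^TY'\rangle}=e^{nF(\kappa R_1)}\le e^{\lambda m\|R_1\|_F^2}\le e^{m\psi(R_1)/10}.\qquad\square$$

We now combine these bounds into an estimate that is accurate to a constant factor. Let $\ell=n^{0.1}$ and $D=\lceil n^{0.3}\rceil$, and write $e_D(y)=\sum_{j\le D}y^j/j!$. For a unit vector $h\in\mathbb R^r$, define the kernel
$$K_h(X,X')=e_D\Big(\tfrac12(n-q)\kappa^2\|R_T\|_F^2\Big)\,\exp\big(\ell\sqrt m\,\langle Xh,X'h\rangle\big).$$
The first factor stands in for the unread part of $A$. The second tests the labels in direction $h$. With $\Gamma$ a standard Gaussian $r\times r$ matrix, put
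$$\Phi=\mathrm E\exp\big(\tfrac\lambda2\|\Gamma\|_F^2+\ell\,h^T\Gamma h\big)=(1-\lambda)^{-r^2/2}\,e^{\ell^2/(2-2\lambda)} .$$

Let $\mathcal S$ be a set of good labelings determined by $T$. Let $\nu$ be the measure on labelings with density $L_T(X)\mathbf 1_{\mathcal S}(X)$ with respect to the law of $X$. For any function $\phi(T,X)$, its expectation in the mixture model satisfies
$$\mathrm E[\phi\,\mathbf 1_{\mathcal S}]=\mathrm E_0\!\int\phi\,d\nu. \tag{7}$$

**Lemma 5 (Expected Overlap).** $\ \mathrm E_0\iint K_h\,d\nu\,d\nu\le4\Phi$.

*Proof.* Let $\delta=n^{-0.3}$. We first consider pairs with $\|R\|_F\le\delta$. Since $F(H)\ge\frac12\|H\|_F^2$, the first factor of $K_h$ is at most $e^{(n-t)F(\kappa R_T)}$. By (4), these pairs contribute at most
$$\mathrm E_{X,X'}\big[e^{nF(\kappa R)+\ell\sqrt m\,h^TRh}\,\mathbf 1\{\|R\|_F\le\delta\}\big].$$
On this range $nF(\kappa R)\le\frac{\lambda m}2\|R\|_F^2+o(1)$. Completing the square shows that
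$$e^{\lambda m\|R\|_F^2/2}\le2\,\mathrm E_\Gamma\big[e^{\sqrt{\lambda m}\langle\Gamma,R\rangle}\mathbf 1\{\|\Gamma\|_F\le2\delta\sqrt m\}\big].$$
Apply Lemma 3 with $H=(\sqrt\lambda\,\Gamma+\ell hh^T)/\sqrt m$, whose norm is at most $3\delta$. With $\eta=6k\delta$, the contribution is at most $2+o(1)$ times
$$\mathrm E_\Gamma\exp\Big(\frac{1+\eta}2\|\sqrt\lambda\,\Gamma+\ell hh^T\|_F^2\Big)=(1-\lambda-\eta\lambda)^{-r^2/2}\exp\Big(\frac{(1+\eta)\ell^2}{2(1-\lambda-\eta\lambda)}\Big).$$
Since $\eta(r^2+\ell^2)=o(1)$, this contribution is at most $3\Phi$.

Next consider good pairs with $\|R\|_F>\delta$. For them $\psi(R)\ge\|R\|_F^2/(2k)$ and $K_h\le(1+2mr)^De^{\ell\sqrt m\|R\|_F}$. The overlap is determined by a $k\times k$ table of counts, so it takes at most $(m+1)^{k^2}$ values. By Lemmas 3 and 4, each value contributes at most
$$16(1+2mr)^D\exp\Big(\ell\sqrt m\,\|R\|_F-\frac{m\|R\|_F^2}{20k}\Big)\le e^{-n^{0.38}} .$$
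These contributions sum to less than $1\le\Phi$. □

## 4 The Likely Query Subspace

In this section we show that, with high probability, the true labeling stays good for all $q$ rounds. We begin by showing that while it is good, no single vector chosen by the algorithm correlates with it.

**Lemma 6.** *If $u\in\mathbb R^m$ is a unit vector determined by $T$, then*
$$\Pr\big(X\text{ is good for }T\text{ and }\|X^Tu\|^2>rn^{-0.3}\big)\le re^{-\ell^2}.$$

*Proof.* Let $\mathcal S$ be the set of all good labelings, and write $x=Xh$ for a unit vector $h$. For every $j$,
$$\iint\langle x,x'\rangle^j\,d\nu\,d\nu=\Big\|\int x^{\otimes j}d\nu\Big\|^2\ge\Big(\int\langle x,u\rangle^jd\nu\Big)^2 .$$
The first factor of $K_h$ is at least 1, and $4\Phi\le e^{\ell^2}$. Expand the second factor in its Taylor series and keep one term, of even order $j\in[\ell^2,2\ell^2]$. By Lemma 5, (7) and Cauchy–Schwarz,
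$$\mathrm E\big[\langle x,u\rangle^j\mathbf 1_{\mathcal S}\big]\le\Big(\frac{e^{\ell^2}j!}{(\ell\sqrt m)^j}\Big)^{1/2}\le n^{-0.39j/2}.$$
So $\Pr(X\in\mathcal S,\ \langle x,u\rangle^2>n^{-0.3})\le e^{-\ell^2}$. Now let $h$ run over an orthonormal basis. □

Adding this bound over a basis of $W$ would lose far too much. To treat the whole subspace at once, we need the following fact about random rotations.

**Lemma 7.** *Let $N\ge n^{0.99}$ and $s\le r$. Let $\Omega$ be the $s\times s$ corner of a uniformly random $N\times N$ orthogonal matrix. On the Frobenius ball of radius $n^{0.2}$, the density of $\sqrt N\,\Omega$ is at least half the standard Gaussian density.*

*Proof.* The density at $H$ is proportional to $\det(I-H^TH/N)^{(N-2s-1)/2}$ on $\|H\|<\sqrt N$ [10, Chapter 7]. This function is at most $\exp(-\frac{N-2s-1}{2N}\|H\|_F^2)$, so its integral is at most $(1+o(1))(2\pi)^{s^2/2}$. On the ball it is at least $\exp(-\frac12\|H\|_F^2-\|H\|_F^4/N)$, and $\|H\|_F^4/N=o(1)$ there. □

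The intuition for the next lemma is as follows. Suppose the labelings in $\mathcal S$ put a fraction of order $a$ of their squared length inside $W$. The part outside $W$ is then slightly shorter, which lowers the logarithm of the second moment by $O((1+\kappa)a\ell^2)$. But the parts inside $W$ are crowded into $2q$ dimensions, which raises it by order $a^2\ell^2m/q$. For our choice of $a$ the gain is larger, so Lemma 5 forces $\mathcal S$ to be unlikely.

**Lemma 8.** *For a suitable absolute constant $C_1$ and every unit vector $h$,*
$$\Pr\big(X\text{ is good for }T\text{ and }\|P_WXh\|^2\ge a/8\big)\le12\,e^{-a\ell^2}.$$

*Proof.* Let $\mathcal S$ be the set of labelings in this event. Fix $T$, and write $X_1=P_WX$ and $X_2=P_W^\perp X$. We bound $\iint K_h\,d\nu\,d\nu$ from below.

We have $\|R_T\|_F^2=\langle\tilde X\tilde X^T,\tilde X'\tilde X'^T\rangle$. The map $H\mapsto P_W^\perp HP_W^\perp$ is an orthogonal projection on matrices, and $P_W^\perp\tilde X=X_2B$. Hence $\|BX_2^TX_2'B'\|_F^2$ is a positive semidefinite kernel, and so is its difference from $\|R_T\|_F^2$. Sums and products of such kernels are positive semidefinite. The integral therefore does not increase if we replace $K_h$ by
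$$K=e_D\Big(\tfrac12(n-q)\kappa^2\|BX_2^TX_2'B'\|_F^2\Big)\,e^{\ell\sqrt m\langle X_2h,X_2'h\rangle}\,e^{\ell\sqrt m\langle X_1h,X_1'h\rangle}.$$

Regard $K$ as a positive semidefinite kernel on triples $(X_1,X_2,B)$. A pair $g=(g_1,g_2)\in O(W)\times O(W^\perp)$ sends such a triple to $(g_1X_1,g_2X_2,B)$. The kernel is unchanged when $g$ acts on both arguments. By Cauchy–Schwarz, letting $g$ act on just one argument does not increase the integral. So it suffices to bound the average of $K(\cdot,g\,\cdot)$ over uniform $g$, for each pair in $\mathcal S$. This average is a product of two factors.

*The factor from $W$.* Let $\tau_N$ be the first coordinate of a uniform unit vector in $\mathbb R^N$. The factor is $\mathrm E\,e^{y\tau_{\dim W}}$ for some $y\ge y_0:=\ell\sqrt m\,a/8$. It is increasing in $y$ and decreasing in the dimension. Since $y_0/\sqrt{2q}\le n^{0.11}$, Lemma 7 shows that it is at least
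$$\mathrm E\,e^{y_0\tau_{2q}}\ge\tfrac14\exp\Big(\frac{y_0^2}{4q}\Big)=\tfrac14\exp\Big(\frac{C_1}{256}(1+\kappa)a\ell^2\Big).$$

*The factor from $W^\perp$.* Let $N=m-\dim W$ and $M=(X_2^TX_2)^{1/2}$. Then $X_2^Tg_2X_2'$ has the law of $M\Omega M'$, with $\Omega$ as in Lemma 7 for $s=r$. By goodness and (5),
$$\|M-I\|\le2a,\qquad\|B-I\|\le\kappa a,\qquad 1\le\frac mN\le1+4a,\qquad\frac{\lambda q}n=\frac{\kappa^2q}m\le\kappa a ,$$
and the first two bounds also hold for $M'$ and $B'$.

Put $H=\sqrt N\,\Omega$ and restrict to $\|H\|_F\le4\ell$. The argument of $e_D$ is then $\frac\lambda2\|H\|_F^2+O((1+\kappa)a\ell^2)$. The exponent $\ell\sqrt m\,h^TM\Omega M'h$ is $\ell\,h^THh+O(a\ell^2)$. The implied constants are absolute and do not depend on $C_1$.

We have $e_D(y)\ge e^y/2$ for $0\le y\le D/2$. Also, the ball $\|\Gamma\|_F\le4\ell$ carries at least half of the integral defining $\Phi$, because the tilted law is Gaussian with mean $\ell hh^T/(1-\lambda)$ and variance $1/(1-\lambda)$ per entry. By Lemma 7, this factor is at least
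$$\tfrac18\,\Phi\,e^{-C_0(1+\kappa)a\ell^2}$$
for an absolute constant $C_0$.

Take $C_1=256(C_0+2)$. Then $\iint K_h\,d\nu\,d\nu\ge\frac1{32}\Phi\,e^{2a\ell^2}\nu(\mathcal S)^2$. Lemma 5 gives $\mathrm E_0[\nu(\mathcal S)^2]\le128e^{-2a\ell^2}$, and by (7) the probability in question is $\mathrm E_0[\nu(\mathcal S)]$. □

Lemma 8 shows that $\|P_WX\|^2$ is unlikely to lie between $a/2$ and $a$. It remains to show that it cannot jump over this interval. We use a subscript for the number of rounds.

**Lemma 9.** *For $t<q$,*
$$\Pr\big(X\text{ is good for }T_t\text{ and }\|P_{W_{t+1}}X\|^2>\|P_{W_t}X\|^2+a/2\big)\le e^{-n^{0.05}}.$$

*Proof.* Condition on $T_t$ and on a good $X$. By Lemmas 1 and 2, the unread block $P^\perp AQ^\perp$ has the form $\Sigma^{1/2}G'$. Here $G'$ is standard Gaussian on $U^\perp\otimes V^\perp$, and $\Sigma=I+\kappa\tilde X\tilde X^T$ on $U^\perp$.

If the round is a right query $v\perp V$, then $Av=\Sigma^{1/2}g$ with $g$ standard Gaussian in $U^\perp$. In this case put $u=0$, $\rho=0$ and $W'=W_t$.

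Otherwise the round is a unit left query $u\perp U$, followed by the right query $v=G'^T\hat u/\|G'^T\hat u\|$, where $\hat u$ is the unit vector along $\Sigma^{1/2}u$. Put $W'=W_t+\mathrm{span}(u)$. The component of $G'v$ along $\hat u$ is $\|G'^T\hat u\|$, and the rest is standard Gaussian. Hence
$$Av=\Sigma^{1/2}g+\rho\,\Sigma u,$$
where $g$ is standard Gaussian in $U^\perp$ and $|\rho|\le2\sqrt n$ with high probability. We apply Lemma 6 to $u$, and to the unit vector in $W'$ orthogonal to $W_t$ if there is one. Outside the exceptional events, the image of each under $X^T$ has squared length at most $rn^{-0.3}$.

In both cases, except with probability $e^{-n^{0.09}}$, we have
$$|\rho|\le2\sqrt n,\qquad\|\tilde X^Tg\|\le n^{0.1},\qquad\|X^TP_{W'}^\perp g\|\le n^{0.1},\qquad\|P_{W'}^\perp g\|\ge\sqrt m/2 .$$
Modulo $W'$, the answer $Av$ equals $g+e$, where
$$\|e\|=\|(\Sigma^{1/2}-I)g+\rho\kappa\tilde X\tilde X^Tu\|\le2\kappa\big(\|\tilde X^Tg\|+|\rho|\,\|X^Tu\|\big)\le n^{0.36}.$$
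So the unit vector $w\in W_{t+1}$ orthogonal to $W'$ satisfies
$$\|X^Tw\|\le\frac{n^{0.1}+2n^{0.36}}{\sqrt m/2-n^{0.36}}\le n^{-0.1}.$$
The total increase is at most $rn^{-0.3}+n^{-0.2}\le a/2$. □

We can now prove the main lower bound.

**Theorem 2.** *Assume (1) and $m\le m_*/C$. There is an absolute constant $c>0$ with the following property. With probability at least $1-n^{-0.1}$, an algorithm that makes at most $c\,q_0\ln(m_*/m)$ products labels at most a fraction $\frac1k+n^{-0.1}$ of the rows correctly, under every renaming of the labels.*

*Proof.* We have $\mathrm E\|X^TX-I\|_F^2\le k^2/m$. By Markov's inequality and the standard bound on the norm of a Gaussian matrix, the first and third conditions of Definition 1 hold in all rounds, except with probability $n^{-0.15}$.

Take a $\frac12$-net of the unit sphere in $\mathbb R^r$ of size at most $5^r$. If $\|P_WX\|^2>a/2$, then $\|P_WXh\|^2\ge a/8$ for some $h$ in the net. Exclude the events of Lemma 8 for all these $h$ and all $t\le q$, and the events of Lemma 9 for all $t<q$. Their total probability is less than $1/n$.

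Initially $W=0$, so $X$ is good. If $X$ is good after $t$ rounds, then $\|P_{W_t}X\|^2\le a/2$, and so $X$ is good after $t+1$ rounds. Thus $X$ is good at the end.

Let $I_1,\dots,I_k$ be the true classes and $\hat I_1,\dots,\hat I_k$ the output. Apply Lemma 6 to the normalized indicator vector of each nonempty $\hat I_j$. The $l$th coordinate of $\sum_{i\in\hat I_j}\xi_i$ in $\mathbb R^k$ is $\sqrt k\,(|\hat I_j\cap I_l|-|\hat I_j|/k)$. So, except with probability $k^2e^{-\ell^2}$,
$$|\hat I_j\cap I_l|\le|\hat I_j|/k+mn^{-0.15}\qquad\text{for all }j,l.$$
Summing over any matching of the labels gives the result. □

## 5 After Projecting

We return to the original model and prove the remaining parts of Theorem 1. The classification step rests on a theorem of Even, Giraud and Verzelen.

**Lemma 10** ([11, Theorem 2]). *Consider $m'$ independent points in $\mathbb R^d$ from $k$ unit spherical Gaussians, with class sizes within a factor 2 of each other and squared separations at least $2\rho$. Let $s=\min\{\rho,\ m'\rho^2/(dk)\}$. There are absolute constants $c_1,c_2>0$ such that if $s\ge c_1\ln k$, then with probability $1-O(1/m'^2)$, $k$-means misclassifies at most a fraction $e^{-c_2s}$ of the points.*

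In particular, the error is at most $(100k)^{-2}$ when $s$ is a large constant times $\ln k$.

By (1), every block of rows used below has at least $n^{0.99}$ rows. With high probability, then, its class sizes are within a factor $1+o(1)$ of their mean. Also the Gram matrix of the means is within $\Delta^2n^{-0.4}$ of $\Delta^2I$ in operator norm. We assume these events, along with the standard norm bounds for Gaussian matrices.

**Theorem 3.** *Assume (1). Then $q^*\le Cq_0\ln k$. If $m\ge Cm_*$, then $q^*\le C(1+k/\Delta^2)\ln k\ln n$.*

*Proof. Algorithm 1.* With high probability the projected means have squared separations at least $\Delta^2d/n$. So in Lemma 10,
$$s\ge\min\Big\{\frac{\Delta^2d}{2n},\ \frac{m\Delta^4d}{4n^2k}\Big\}\ge\frac{C_2}4\ln k ,$$
where we use (1) if $d=n$.

*Algorithm 2.* We may assume $m_0\le n$, since otherwise Algorithm 1 is cheaper. By (1), $m_0\le m$. By Lemma 10, after a renaming, each class $\hat I_j$ found in step 1 differs from the true class $I_j$ of the sample in at most $m_0/(100k)^2$ rows.

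Let $G_0$ be the noise in the sample, with rows $g_i$, and let $\bar g_j$ be their average over $\hat I_j$. Comparing $\hat I_j$ with $I_j$ and using Cauchy–Schwarz,
$$|\mu_l\cdot\bar g_j|\le\frac{2k}{m_0}\Big(\Big|\sum_{i\in I_j}\mu_l\cdot g_i\Big|+\frac{\sqrt{m_0}}{100k}\|G_0\mu_l\|\Big)\le0.05\,\Delta .$$
Hence $\mu_l\cdot y_j$ is within $0.1\Delta^2$ of $\Delta^2$ if $j=l$, and within $0.1\Delta^2$ of zero otherwise. Since $\|G_0\|\le3\sqrt n$,
$$\|y_j\|^2\le4\Delta^2+36nk/m_0\le40\Delta^4/(C_2\ln k).$$
The other rows are independent of the centroids, given the means. Each is misclassified with probability at most $k\exp(-0.08\Delta^4/\max_j\|y_j\|^2)\le0.01$, and Hoeffding's inequality completes the analysis. The cheaper of Algorithms 1 and 2 proves the first claim.

*Algorithm 3.* Write $A_1=S_1+G_1$. The $k$ nonzero singular values of $S_1$ are $(1+o(1))\sqrt{m_1\theta}$. Let $\Pi_R$ and $\Pi_L$ project onto its row and column spaces. We have $\|\Pi_LG_1\|\le2\sqrt n$ and $\|G_1\Pi_R\|\le2\sqrt{m_1}$. Expanding the products gives
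$$\Big\|\frac{A_1^TA_1-m_1I}{m_1\theta}-\Pi_R\Big\|=O\Big(\sqrt{\frac{1+\theta}\lambda}+\frac\theta\lambda\Big)+o(1),$$
$$\Big\|\frac{A_1A_1^T-nI}{m_1\theta}-\Pi_L\Big\|=O\Big(\frac1{\sqrt\lambda}+\frac1{\sqrt\theta}+\frac1\theta\Big)+o(1).$$
Since $\lambda\ge C$, the matrix to which $p$ is applied is within $0.01$ of $\Pi_R$ or $\Pi_L$, as the case may be. By Hoeffding's inequality, $p$ takes values in $[0,n^{-2}]$ on $[-0.01,0.01]$ and in $[1-n^{-2},1]$ on $[0.99,1.01]$. By the Davis–Kahan theorem, the result of applying $p$ is within $0.05$ of the same projection.

Let $\beta=1$ if $\theta\le\theta_0$, and $\beta=\|A_1\|$ otherwise. Then $\|J\|\le\beta$. Since $J$ has rank at most $n$, also $\|J\|_F^2\le(k+1)\beta^2$.

Let $y=\mu_j-\mu_l$. If $\theta\le\theta_0$, then $\|J^Ty\|\ge0.9\|y\|$. If $\theta>\theta_0$, then
$$\|J^Ty\|\ge(0.9\sqrt{m_1\theta}-2\sqrt{m_1})\|y\|,\qquad \beta^2=O(n+m_1\theta).$$
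In both cases $\|J^Ty\|^2=\Omega(\min\{1,\kappa\}\beta^2\Delta^2)$.

Let $\Gamma$ be the Gaussian matrix with $d$ columns used in step 2. With probability at least $0.98$, we have $\|J\Gamma\|=O(\beta\sqrt{k+d})$, and $\|\Gamma^TJ^Ty\|^2\ge\frac d2\|J^Ty\|^2$ for all pairs $j\ne l$. The projection of $y$ onto the column span of $J\Gamma$ then has squared length at least
$$\frac{\|\Gamma^TJ^Ty\|^2}{\|J\Gamma\|^2}=\Omega\Big(\min\{\Delta^2,\lambda k\}\cdot\min\{1,d/k\}\Big)=\Omega(C_2\ln k).$$
Given the means, the other rows are independent of this span, and there are more than $dk$ of them. Lemma 10 applies. Counting all rows of $A_1$ as errors, the total error is below $10\%$. □

The last bound shows that, apart from logarithms, the dimension used by Algorithm 3 cannot be reduced.

**Theorem 4.** *Assume (1). Then $q^*\ge0.15\,k\ln k/\Delta^2$.*

*Proof.* Let $S$ be the matrix with rows $\mu_{z_i}$, and let $T$ be the transcript of $q$ products, with none added for free. Since $\Pi S=PS+P^\perp SQ$, we have $\|\Pi S\|_F^2\le q\|S\|^2$. Also $\mathrm E\|S\|^2\le4m\theta$. By Lemma 1, the mutual information between the labels and $T$ is at most $\frac12\mathrm E\|\Pi S\|_F^2\le2qm\theta$.

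A given output agrees on $90\%$ of the rows, up to renaming, with at most $k!\,2^{0.47m}k^{0.1m}\le k^{0.6m}$ of the $k^m$ labelings. By Fano's inequality, success with probability $0.9$ requires mutual information at least $0.3\,m\ln k$. □

Theorems 2, 3 and 4 together give Theorem 1.

## 6 Remarks

Our bounds concern access to the matrix. The lower bounds say nothing about the running time of an algorithm that reads every entry. The upper bounds use exact $k$-means and are not claimed to run in polynomial time.

Theorem 1 leaves out a constant-factor range of sample sizes around $m_*$. Below that range its bounds differ by a factor $O(\ln k/\ln(m_*/m))$. We do not know which is closer to the truth when $m$ is near $m_*$.

The condition $n\ge(k\Delta)^C$ is used for the Gaussian approximations in sections 3 and 4, and we have not optimized the exponent. Some condition of this kind is needed. When $\Delta^4$ is much larger than $n$, two points can be compared by their distance alone, and the threshold $m_*$ loses its meaning.

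Algorithm 3 uses the fact that random means have nearly equal singular values. It is open whether about $1+k/\Delta^2$ products suffice above $m_*$ for every configuration of $\Delta$-separated means, or for unequal variances as in [24].

## References

[1] J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 2005.

[2] A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein and I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. In *NeurIPS*, 2022.

[3] J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 2018.

[4] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

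[5] A. Carpentier and N. Verzelen. Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023, 2026.

[6] M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. In *COLT*, 2020.

[7] S. Dasgupta. Learning mixtures of Gaussians. In *FOCS*, 1999.

[8] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li and K. Tian. Clustering mixture models in almost-linear time via list-decodable mean estimation. In *STOC*, 2022.

[9] P. Drineas, A. Frieze, R. Kannan, S. Vempala and V. Vinay. Clustering in large graphs and matrices. In *SODA*, 1999.

[10] M. L. Eaton. *Group Invariance Applications in Statistics.* IMS, 1989.

[11] B. Even, C. Giraud and N. Verzelen. Computation-information gap in high-dimensional clustering. In *COLT*, 2024. arXiv:2402.18378.

[12] A. Frieze, R. Kannan and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. In *FOCS*, 1998.

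[13] N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[14] D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

[15] T. Lesieur, C. De Bacco, J. Banks, F. Krzakala, C. Moore and L. Zdeborová. Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. In *Allerton*, 2016.

[16] A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. In *STOC*, 2022.

[17] A. Montanari and Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101, 2022.

[18] A. Perry, A. Wein, A. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Annals of Statistics*, 2018.

[19] C. Rashtchian, D. Woodruff, P. Ye and H. Zhu. Average-case communication complexity of statistical problems. In *COLT*, 2021.

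[20] O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. In *FOCS*, 2017.

[21] V. M. Sidelnikov. New bounds for densest packing of spheres in $n$-dimensional Euclidean space. *Matematicheskii Sbornik*, 1974.

[22] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

[23] N. Tremblay, G. Puy, R. Gribonval and P. Vandergheynst. Compressive spectral clustering. In *ICML*, 2016.

[24] S. Vempala and G. Wang. A spectral algorithm for learning mixture models. *Journal of Computer and System Sciences*, 68:841–860, 2004.

[25] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.
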